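# The memory cost of subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering groups unlabeled points according to the unknown linear subspaces they come from. Random projection is known to lower its storage cost. We determine how low this cost can be made. Points from $L$ subspaces of dimension $d$ must be labeled as they arrive, and the algorithm may keep $Rd$ nats between arrivals. For subspaces of vanishing affinity and $d\to\infty$, we find the minimax clustering error for every $R>0$. It is the least Bayes error of $L$ centered Gaussians whose divergences from the standard Gaussian sum to at most $R$. A polynomial-time algorithm that sees only an $O(d)$-dimensional random projection comes arbitrarily close to this error. No algorithm does better, even with the original data and unlimited training. As the error $\delta$ tends to zero, the required memory is asymptotically $(L-1)d\log(1/\delta)$, and this amount suffices at every affinity below one. The converse rests on a dimension-free stability version of the Kac–Bernstein characterization of the Gaussian distribution.

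## I. Introduction

High-dimensional data often lie on a union of low-dimensional linear subspaces. Subspace clustering [1] asks which points share a subspace, when neither the subspaces nor the assignments are given.

Storage is a bottleneck for large data sets. Heckel, Tschannen, and Bölcskei [2], [3] showed that random projection helps. For $d$-dimensional subspaces of small affinity, sparse and thresholding-based subspace clustering still avoid false connections after projection to dimension $d$, up to logarithmic factors. Later work treats noisy sparse subspace clustering [4] and shows that projection to dimension $O(d)$ approximately preserves distances between subspaces [5]. These results shrink each point. They leave open how much a clustering algorithm must store altogether.

Existing methods keep the projected data, a sketch [6], a coreset [7], or a basis for each subspace [8]. The bases alone take order $Ld^2$ numbers, even after projection. Keeping a few representatives per cluster is cheaper, but we know of no result that identifies the best accuracy for a given memory. Known memory lower bounds concern other tasks, such as preserving all clustering costs [9] or solving linear problems from a short stream [10]. This paper determines the tradeoff between memory and clustering error, and shows that random projection leaves it essentially unchanged.

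*Notation.* Logarithms are natural and $[L]=\{1,\dots,L\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The uniform distribution on the unit sphere of a subspace $S$ is $\sigma_S$. The standard Gaussian measure is $\gamma$, total variation distance is $\mathrm{TV}$, and $D(\nu)$ is the Kullback–Leibler divergence of $\nu$ from $\gamma$. For positive definite $\Sigma\in\mathbb R^{n\times n}$ we abbreviate
$$D(\Sigma)=D(\mathcal N(0,\Sigma))=\tfrac12(\operatorname{tr}\Sigma-n-\log\det\Sigma).$$
Unless stated otherwise, limits are taken as $d\to\infty$ with $L\ge2$ fixed. Constants may depend on fixed parameters, but never on the ambient dimension.

## II. Formal problem statement and contributions

Let $S_1,\dots,S_L\subseteq\mathbb R^m$ be $d$-dimensional subspaces with orthogonal projectors $P_\ell$. Their affinities are $\mathrm{aff}(S_k,S_\ell)=\|P_kP_\ell\|/\sqrt d$, and $\mathrm{aff}_{\max}$ is the maximum over $k\ne\ell$. The points $y_1,y_2,\dots$ are independent. Each is drawn from $\sigma_{S_\ell}$ for a hidden label $\ell$ that is uniform on $[L]$. This is a streaming form of the semi-random model of [2], [11]. In the *fully random model*, the subspaces are in addition independent and uniformly distributed.

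An *algorithm with memory $M$* has at most $e^M$ states. On receiving $y_j$, it outputs a label and changes its state. Both actions may be arbitrary measurable functions of $j$, the current state, $y_j$, and a read-only random seed that is independent of the subspaces and the data. The seed represents the projection matrix of the acquisition device and is not counted as memory. The values of $d$ and $L$ are known.

Just before time $j$, the state and the seed define a labeling rule $c_j$. Its error is the random variable
$$\mathrm{err}_j=\min_\pi\frac1L\sum_{\ell}\sigma_{S_\ell}\{y:c_j(y)\ne\pi(\ell)\},$$
where $\pi$ ranges over the permutations of $[L]$.

The clustering error CE is the fraction of the first $N$ points that are mislabeled under the best permutation. For each permutation, the number of mistakes minus the sum of their conditional probabilities is a martingale. Hence
$$\mathbb E\,\mathrm{CE}\ge\frac1N\sum_{j\le N}\mathbb E\,\mathrm{err}_j-\frac{L!}{\sqrt N}.$$
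Our algorithms freeze their rule after a *burn-in* of $N_0<N$ points, so for them $\mathbb E\,\mathrm{CE}\le\mathbb E\,\mathrm{err}_N+N_0/N$. It therefore suffices to study $\mathrm{err}_j$.

Our main contribution is an exact formula for the best error with memory $Rd$ at vanishing affinity. We also treat arbitrary affinities and error-free labeling.

The state can be viewed as a one-way message from a party that holds the subspaces to a party that holds a point. In the vector-in-subspace problem the point's holder may speak, and then $O(\sqrt d)$ bits suffice [12]; see [13], [14] for lower bounds. In our direction, a lower bound of order $d$ is elementary. The difficulty is to obtain the exact tradeoff for arbitrary, nonlinear uses of the memory.

## III. Clustering by measurement selection

Let $\Phi\in\mathbb R^{p\times m}$ have i.i.d. $\mathcal N(0,1)$ entries. Our algorithms see only the projected points $\Phi y_j$ and do not need to know $\Phi$. Call $u\in\mathbb R^m$ *accessible* if it is a linear combination of rows of $\Phi$ with coefficients determined by the state and the time. Then $\langle u,y_j\rangle$ can be computed from $\Phi y_j$. Lemma 1 below estimates $u^TP_\ell v$ for accessible $u,v$ from unlabeled points, using $O(\log d)$ nats.

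Fix an integer $J\ge2$, and let $\mu$ be the expected maximum of $J$ independent standard normal variables. Recall that $\mu^2/(2\log J)\to1$ as $J\to\infty$. The following operation is the successive encoder for sparse regression codes [15].

**Select$(H,T)$:** Given a nonzero $H\in\mathbb R^{n\times m}$, take $TJ$ unused blocks $Z_{t,c}$ of $n$ rows of $\Phi$, where $t\in[T]$ and $c\in[J]$. For each $t$, store the index $c(t)$ that maximizes the score $\langle Z_{t,c},H\rangle$. Return $Y=T^{-1/2}\sum_tZ_{t,c(t)}$.

The indices take $T\log J$ nats and make the rows of $Y$ accessible.

Our first algorithm builds an accessible matrix $\Psi$ for which $\Psi y$ has approximately a prescribed covariance $\Sigma_\ell$ on $S_\ell$. It follows the Föllmer drift [16] toward $\mathcal N(0,\Sigma_\ell)$. Given positive definite $\Sigma_1,\dots,\Sigma_L\in\mathbb R^{n\times n}$, not all equal to $I$, and an integer $B$, set $h=1/B$, $\Delta_\ell=\Sigma_\ell-I$, and
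$$
\begin{gathered}
A_\ell^i=\Delta_\ell(I+ih\Delta_\ell)^{-1},\qquad C_\ell^0=0,\\
C_\ell^{i+1}=(I+hA_\ell^i)C_\ell^i(I+hA_\ell^i)+hI,\qquad
e_i=\sum_\ell\operatorname{tr}(A_\ell^iC_\ell^iA_\ell^i).
\end{gathered}\tag{1}
$$

**The measurement selection clustering (MSC) algorithm:**

**Step 1:** Let $\Psi_1$ be $\sqrt h$ times an unused block of $\Phi$.

**Step 2:** For $i=1,\dots,B-1$, set $H_i=\sum_\ell A_\ell^i\Psi_iP_\ell$, $T_i=\lceil hde_i/\mu^2\rceil$, and
$$\Psi_{i+1}=\Psi_i+\sqrt h\,\mathrm{Select}(H_i,T_i).$$

**Step 3:** Give each later point $y$ the label $\ell$ that maximizes the $\mathcal N(0,C_\ell^B)$ density at $\Psi_By$.

The second algorithm builds one approximate normal vector for each subspace but the last. Given $\delta\in(0,1)$ and $h\in(0,1/4]$, set $s_i=2(1-h+2h^2)^{i/2}$ and $T=\lceil hd/\mu^2\rceil$.

**The normal vector clustering (NVC) algorithm:**

**Step 1:** For each $\ell<L$, let $\psi_0$ be an unused row of $\Phi$, and iterate
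$$\psi_{i+1}=\psi_i+s_i\sqrt h\,\mathrm{Select}(-P_\ell\psi_i,T).$$
Stop at the first $i$ with $s_i\le\delta^{1+h}$, and set $\psi^{(\ell)}=\psi_i$.

**Step 2:** Give each later point $y$ the smallest label $\ell<L$ with $|\langle\psi^{(\ell)},y\rangle|\le\delta^{1+h/2}$. If there is none, give it the label $L$.

## IV. Main results

Let $p_\ell$ be the density of $\mathcal N(0,\Sigma_\ell)$. The Bayes error of these distributions under equal priors is $\mathrm{Err}(\Sigma_1,\dots,\Sigma_L)=1-\frac1L\int\max_\ell p_\ell$. Define
$$\delta^*(R)=\inf\Big\{\mathrm{Err}(\Sigma_1,\dots,\Sigma_L):\ \sum_\ell D(\Sigma_\ell)\le R\Big\},\tag{2}$$
where the infimum runs over all $n$ and all positive definite $n\times n$ matrices.

Our first result says that this error can be approached.

**Theorem 1.** *Fix $R,\varepsilon>0$. There are parameters for which, for large $d$, MSC has memory at most $Rd$, uses $p=O(d)$ measurements per point, and has burn-in $d^{O(1)}$. If $\mathrm{aff}_{\max}\to0$, its final rule has error at most $\delta^*(R)+\varepsilon$ with probability tending to one.*

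The matching converse is the following.

**Theorem 2.** *Fix $R>0$. In the fully random model, every algorithm with memory at most $Rd$ satisfies*
$$\mathbb E\,\mathrm{err}_j\ge\delta^*(R)-o(1).$$
*The $o(1)$ term is uniform in the algorithm, the time $j$, and the ambient dimension $m\ge d$.*

In the fully random model $\mathbb E\,\mathrm{aff}(S_k,S_\ell)^2=d/m$. Suppose that $\alpha_d\to0$, $m\alpha_d^2/d\to\infty$, and $\log N/\log d\to\infty$. The two theorems then show that the minimax expected CE over arrangements with $\mathrm{aff}_{\max}\le\alpha_d$ converges to $\delta^*(R)$. Vanishing affinity is also the regime of the guarantees in [2]. The converse permits access to the unprojected data, so projection to a large constant multiple of $d$ costs arbitrarily little accuracy.

**Proposition 1.** *The function $\delta^*$ is continuous on $(0,\infty)$ and tends to $1-1/L$ as $R\to0$. As $R\to\infty$,*
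$$\delta^*(R)=\exp\Big(-\frac R{L-1}+O(R^{4/5})\Big).$$

Thus $o(d)$ nats are no better than guessing, and a small error $\delta$ costs about $(L-1)d\log(1/\delta)$ nats. This amount also suffices for large affinities and for errors that decrease quickly with $d$.

**Theorem 3.** *Fix $\alpha<1$ and $\varepsilon>0$, and let $\delta\to0$ with $\log(1/\delta)\le d^{O(1)}$. There are parameters for which, for large $d$, NVC has memory at most*
$$(1+\varepsilon)(L-1)\,d\log(1/\delta),$$
*uses $p=O(d\log(1/\delta))$ measurements per point, and has burn-in $d^{O(1)}$. If $\mathrm{aff}_{\max}\le\alpha$, its final rule has error at most $\delta$ with probability tending to one.*

For very small errors we have a nonasymptotic converse.

**Theorem 4.** *Let $1\le r<d$, $\delta>0$, and $\beta=2^{d+1}(L\delta)^r$. The following bounds hold for every algorithm with memory $M$ and every $j$.*

*(a) In the fully random model with $m=2d-r$, we have $\mathbb P[\mathrm{err}_j\le\delta]\le L!\,e^M\beta^{L-1}$.*

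*(b) For $m\ge Ld$, there is a random arrangement with $\mathrm{aff}_{\max}^2\le r/d$ for which $\mathbb P[\mathrm{err}_j\le\delta]\le L!\,e^M\beta^{\lfloor L/2\rfloor}$.*

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $N\to\infty$ with $\log N\le d^{O(1)}$. Suppose that the $N$ points after the burn-in must all be labeled correctly, with probability tending to one, whenever $\mathrm{aff}_{\max}\le\alpha$.*

*(a) For every $\alpha<1$, memory $(1+\varepsilon)(L-1)d\log N$ suffices.*

*(b) For some $\alpha<1$, memory $(1-\varepsilon)(L-1)d\log N$ does not suffice, whatever the burn-in.*

*(c) For every fixed $\alpha>0$, memory of order $d\log N$ is necessary.*

Two points are not settled. The exponent of our burn-in grows with $L$ and is not optimized. For error-free labeling at a small fixed affinity, we determine the order of the memory but not its constant.

The theorems are proved in Sections V–VIII, and Proposition 1 is proved in Section IX.

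## V. Proof of Theorem 1

We first show that scores can be computed without labels. Put $q_\ell(u)=\|P_\ell u\|^2/d$, and reserve the first row $u_0$ of $\Phi$.

**Lemma 1.** *Let $\mathrm{aff}_{\max}\le\alpha<1$. With probability tending to one, the numbers $q_\ell(u_0)$ are at most $2$ and pairwise at least $1/d$ apart. On this event, number the subspaces by increasing $q_\ell(u_0)$.*

*Fix $a>0$, and let $u,v$ be accessible with $q_\ell(u),q_\ell(v)\le d$ for all $\ell$. Then all $u^TP_\ell v$ can be computed within $d^{-a}$, with failure probability at most $e^{-d}$, using $d^{O(1)}$ new points and $O(\log d)$ additional nats.*

*Proof.* The upper bound is $\chi^2$ concentration. The difference $q_k(u_0)-q_\ell(u_0)$ is a centered Gaussian quadratic form with variance at least $4(1-\alpha^2)/d$. The Carbery–Wright inequality [17] states that a quadratic polynomial $X$ in Gaussian variables satisfies $\mathbb P[|X|\le t(\mathbb EX^2)^{1/2}]\le C\sqrt t$. This gives the separation.

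For any accessible $w$ with all $q_\ell(w)\le3$,
$$\mathbb E\langle w,y\rangle^{2i}=\frac{b_i}L\sum_\ell q_\ell(w)^i,\qquad i\in[L].$$
Here $b_i\ge1$ is $d^i$ times the $2i$th moment of one coordinate of a uniform unit vector in $\mathbb R^d$. The samples $\langle w,y\rangle^{2i}$ are at most $(3d)^L$. We round them to inverse polynomial precision and add them in counters of $O(\log d)$ bits. By Hoeffding's inequality, $d^{O(1)}$ points give the power sums to any prescribed inverse polynomial accuracy, with failure probability at most $e^{-2d}$.

Newton's identities then give the coefficients of $\prod_\ell(x-q_\ell(w))$. The multiset of roots of a monic degree-$L$ polynomial with bounded coefficients is Hölder continuous in the coefficients, with exponent $1/L$ (Ostrowski's theorem). So we obtain the sorted list of the $q_\ell(w)$ to any inverse polynomial accuracy.

Apply this to $w=u_0$ and $w=u_0\pm\tau z$, where $\tau=d^{-2}$ and $z\in\{u+v,u-v\}$. Since $|q_\ell(w)-q_\ell(u_0)|=O(d^{-3/2})$, the $\ell$th entry of each list belongs to $S_\ell$. Finally,
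$$q_\ell(z)=\frac{q_\ell(u_0+\tau z)+q_\ell(u_0-\tau z)-2q_\ell(u_0)}{2\tau^2},$$
and $u^TP_\ell v=\frac d4\big(q_\ell(u+v)-q_\ell(u-v)\big)$. ∎

**Lemma 2.** *Let $H$ be independent of the unused blocks, and put $\hat H=H/\|H\|$. Conditionally on the blocks used earlier, $\mathrm{Select}(H,T)$ is distributed as*
$$\sqrt T\,\xi\,\hat H+Z-\langle Z,\hat H\rangle\hat H.\tag{3}$$
*Here $Z$ is a standard Gaussian matrix, $\xi$ is independent of $Z$, and $\mathbb P[|\xi-\mu|>t]\le2e^{-Tt^2/2}$. With probability at least $1-TJ^2\kappa$, perturbing the normalized scores $\langle Z_{t,c},\hat H\rangle$ by at most $\kappa$ changes no selected index.*

*Proof.* The normalized scores are i.i.d. standard normal. They are independent of the components of the blocks orthogonal to $\hat H$. This gives (3), with $\xi$ the average of $T$ independent maxima. The tail bound is Gaussian concentration. The last claim is a union bound over pairs of scores. ∎

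We now choose the parameters. By continuity of $\delta^*$, there are $\Sigma_\ell$, not all equal to $I$, with $\sum_\ell D(\Sigma_\ell)<R$ and Bayes error below $\delta^*(R)+\varepsilon$.

Recursion (1) is a consistent one-step scheme for
$$C'=AC+CA+I,\qquad C(0)=0,\qquad A(t)=\Delta_\ell(I+t\Delta_\ell)^{-1}.$$
The coefficient $A$ is smooth on $[0,1]$, and the solution is $C(t)=t(I+t\Delta_\ell)$. Hence, as $B\to\infty$, we have $C_\ell^B\to\Sigma_\ell$ and
$$\frac h2\sum_{i<B}e_i\to\frac12\sum_\ell\int_0^1\operatorname{tr}\big(t\Delta_\ell^2(I+t\Delta_\ell)^{-1}\big)\,dt=\sum_\ell D(\Sigma_\ell).$$
Fix $B$ and $J$ so large that
$$\frac{\log J}{\mu^2}\,h\sum_{i<B}e_i<R,\qquad \mathrm{Err}(C_1^B,\dots,C_L^B)<\delta^*(R)+\varepsilon.\tag{4}$$
Scores are evaluated one at a time. The memory is therefore $\sum_iT_i\log J+O(\log d)$, which is at most $Rd$ for large $d$. The algorithm uses $O(d)$ rows of $\Phi$ and makes $O(d)$ calls to Lemma 1.

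Consider first the run with exact scores. We claim that, with error terms understood in probability,
$$\Psi_iP_\ell\Psi_i^T=d\,C_\ell^i+o(d),\qquad\|\Psi_iP_kP_\ell\|=o(\sqrt d)\quad(k\ne\ell).\tag{5}$$
A standard Gaussian block $Z$ satisfies $ZP_\ell Z^T=dI+o(d)$ and $\mathbb E\|ZP_kP_\ell\|^2\le nd\,\mathrm{aff}_{\max}^2=o(d)$. This proves (5) for $i=1$.

Suppose that (5) holds for $i$. Then $\|H_i\|^2=de_i+o(d)$, where $e_i>0$. By (3) and the choice of $T_i$,
$$\Psi_{i+1}=\Psi_i+hH_i+\sqrt hZ+o(\sqrt d)$$
in Frobenius norm, with $Z$ independent of $\Psi_i$. Multiplying by $P_\ell$ and using (5) gives
$$\Psi_{i+1}P_\ell=(I+hA_\ell^i)\Psi_iP_\ell+\sqrt hZP_\ell+o(\sqrt d).$$
Since $\Psi_iP_\ell Z^T=O(\sqrt d)$, both parts of (5) follow for $i+1$.

Each score equals $\sum_\ell\operatorname{tr}(A_\ell^i\Psi_iP_\ell Z_{t,c}^T)$, so Lemma 1 applies to it. Take $\kappa=d^{-2}$ in Lemma 2. With probability tending to one, the actual run then makes the same selections as the exact run.

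For $y\sim\sigma_{S_\ell}$, the vector $\Psi_By$ is distributed as $(\Psi_BP_\ell\Psi_B^T)^{1/2}$ times the first $n$ coordinates of a uniform unit vector in $\mathbb R^d$. Since $n$ is fixed, (5) and Scheffé's lemma show that its law converges in total variation to $\mathcal N(0,C_\ell^B)$. The theorem follows from (4). ∎

## VI. Proof of Theorem 2

We show that, given $O(d)$ nats about a random subspace, a point on it looks like a normalized sample from a mixture of nondegenerate Gaussians.

Classical finite de Finetti theorems for rotation-invariant matrices [18] require the ambient dimension to be small compared with $d$. We use instead the Kac–Bernstein principle that only Gaussians remain independent after a rotation. Geng and Nair [19] used this principle for converses in information theory, and stability versions in fixed dimension appear in [20]. We need a version in total variation that is uniform in the dimension.

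Call a measure on $\mathbb R^n\times\mathbb R^n$ *rotation invariant* if it is preserved by every map
$$(x,x')\mapsto(x\cos\theta+x'\sin\theta,\ -x\sin\theta+x'\cos\theta).$$

**Theorem 5.** *For all $K>0$ and $\varepsilon\in(0,1]$ there is $\eta>0$ such that the following holds in every dimension $n$. Let $\nu$ be a symmetric probability measure on $\mathbb R^n$ with $D(\nu)\le K$. Suppose that $\nu\otimes\nu$ is within $\eta$ in total variation of a rotation-invariant probability measure. Then some positive definite $\Sigma$ satisfies*
$$\mathrm{TV}(\nu,\mathcal N(0,\Sigma))\le\varepsilon,\qquad D(\Sigma)\le D(\nu)+\varepsilon.$$

*Proof.* Integrals and function norms refer to $\gamma$ or $\gamma\otimes\gamma$. Let $\varphi_k$ be the degree-$k$ Hermite component of $\varphi$. For standard Gaussian vectors $x,x'$ that are jointly Gaussian with cross-covariance $tI$,
$$\mathbb E\,\varphi(x)\varphi(x')=\sum_kt^k\|\varphi_k\|_2^2.\tag{6}$$
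The Ornstein–Uhlenbeck operator $U_\rho$ multiplies $\varphi_k$ by $\rho^k$. It is a Markov operator preserving $\gamma$, so it increases neither total variation nor divergence.

*Step 1: A little smoothing hardly changes $\nu$.* Let $f=d\nu/d\gamma$. For $\lambda>1$, put $\tilde f=f\mathbf 1\{f\le\lambda\}$. Since $x\log x\ge-1$,
$$\|f-\tilde f\|_1\le(K+1)/\log\lambda,\qquad\|\tilde f\|_2^2\le\lambda.\tag{7}$$
Push the measure with density $\tilde f\otimes\tilde f$ forward by $(x,x')\mapsto x\cos\theta+x'\sin\theta$, and average over a uniform angle $\theta$. Let $u$ be the resulting density. Every rotation moves $\nu\otimes\nu$ by at most $2\eta$ in total variation, so
$$\|f-u\|_1\le4\eta+2(K+1)/\log\lambda.$$
By Cauchy–Schwarz and (6), every $\varphi\in L^2$ satisfies
$$\Big|\int u\varphi\Big|\le\lambda\,\big\|\mathbb E_\theta\,\varphi(x\cos\theta+x'\sin\theta)\big\|_2=\lambda\Big(\sum_k\|\varphi_k\|_2^2\,\mathbb E_\theta\cos^k\theta\Big)^{1/2}.$$
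For $k\ge1$ we have $\mathbb E_\theta\cos^k\theta\le k^{-1/2}$ and $1-\rho^k\le(k(1-\rho))^{1/4}$. Applying the bound to $\varphi-U_\rho\varphi$ gives $\|u-U_\rho u\|_2\le\lambda(1-\rho)^{1/4}$. Thus $F=U_\rho f$ satisfies
$$\|f-F\|_1\le8\eta+\frac{4(K+1)}{\log\lambda}+\lambda(1-\rho)^{1/4}.$$
Fix $\lambda$, and then $\rho\in(0,1)$, so that each of the last two terms is at most $\varepsilon/2$. Then $\mathrm{TV}(\nu,F\gamma)\le\varepsilon/2+4\eta$.

Now take any sequence of admissible measures, in arbitrary dimensions, with $\eta\to0$. It suffices to find $\Sigma$ with $\mathrm{TV}(F\gamma,\mathcal N(0,\Sigma))\to0$ and $D(\Sigma)\le D(F\gamma)+o(1)$. Limits in the rest of this proof are along that sequence.

*Step 2: The function $w=\log F$ is nearly quadratic.* Define $a\in(0,1)$ by $\rho^2=(1-a)/(1+a)$. Borell's reverse hypercontractive inequality [21], with exponents $a$ and $-a$, states that
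$$\int(U_\rho f)^{-a}\le\Big(\int f^a\Big)^{-1}.$$
Here $\int f^a\ge\lambda^{a-1}\int\tilde f\ge1/(2\lambda)$. Hence $\int e^{-aw}\le2\lambda$, while $\int e^w=1$. Every moment of $w$ is therefore bounded along the sequence.

Put $z=(x+x')/\sqrt2$ and $z'=(x'-x)/\sqrt2$. The operator $U_\rho\otimes U_\rho$ commutes with rotations, so $F(x)F(x')-F(z)F(z')\to0$ in $L^1$. Since $w$ is tight,
$$\Gamma=w(x)+w(x')-w(z)-w(z')$$
tends to zero in probability. By the moment bounds, it also tends to zero in $L^2$. The function $w$ is even, so (6) gives
$$\|\Gamma\|_2^2=\sum_{k\ge2\text{ even}}\big(4-8\cdot2^{-k/2}\big)\|w_k\|_2^2\ \ge\ 2\sum_{k\ge4}\|w_k\|_2^2.$$
Consequently $\|w-q\|_2\to0$, where
$$q=w_0+w_2=b+\tfrac12(x^TAx-\operatorname{tr}A)$$
with $A$ symmetric and with $|b|$ and $\|A\|$ bounded. In particular, $F-e^q\to0$ in probability.

*Step 3: The function $e^q$ is nearly a Gaussian density.* Let $a_1$ be the largest eigenvalue of $A$, and let $x_1$ be the coordinate along a corresponding eigenvector. We claim that $\limsup a_1<1$.

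The variable $q-a_1x_1^2/2$ is independent of $x_1$ and bounded in $L^2$. It therefore exceeds some constant $-C$ with probability at least $1/2$. If $a_1$ had a subsequential limit of at least $1$, then along that subsequence, for every fixed $\Lambda$,
$$1\ge\int\min(F,\Lambda)=\int\min(e^q,\Lambda)+o(1)\ge\frac12\int\min\big(e^{x_1^2/2-C},\Lambda\big)+o(1).$$
The last integral tends to infinity with $\Lambda$. This contradiction proves the claim.

Choose a fixed $t>1$ with $\limsup ta_1<1$. In terms of the eigenvalues $a_i$ of $A$,
$$\int e^{tq}=e^{tb}\prod_i\frac{e^{-ta_i/2}}{\sqrt{1-ta_i}}\le e^{tb+C\|A\|^2}.$$
So $e^q$ and $qe^q$ are uniformly integrable. The same holds for $F$, because $D(F\gamma)\le K$. Hence $\|F-e^q\|_1\to0$ and $\int e^q\to1$. The normalization of $e^q\gamma$ is $\mathcal N(0,\Sigma)$ with $\Sigma=(I-A)^{-1}$. This gives the total variation claim.

Finally, let $\phi(x)=x\log x$. Then $D(\Sigma)=\int\phi(e^q)+o(1)$. For fixed $\Lambda\ge1$,
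$$\int\phi(\min(e^q,\Lambda))=\int\phi(\min(F,\Lambda))+o(1)\le D(F\gamma)+o(1).$$
Uniform integrability lets us remove the truncation. ∎

We now prove Theorem 2. Fix the seed and the time $j$. Let $W$ consist of the state and a permutation attaining $\mathrm{err}_j$. It takes at most $e^{M'}$ values, where $M'=Rd+\log L!$. Let $c_W$ be the rule $c_j$ with this permutation undone, extended to nonzero vectors by normalization.

Generate $S_\ell$ as the range of a standard Gaussian matrix $G_\ell\in\mathbb R^{m\times d}$. Draw the stream independently of these matrices given the subspaces. Stack the matrices into $G\in\mathbb R^{Lm\times d}$, with columns $g_1,\dots,g_d$. Two facts follow.

- For every orthogonal $O\in\mathbb R^{d\times d}$, the pairs $(W,GO)$ and $(W,G)$ have the same law.
- Given $W$ and the subspaces, each normalized column of $G_\ell$ has law $\sigma_{S_\ell}$.

We next remove dependence between columns by conditioning on a few of them, as in [22]. Let $D_t=I(g_{t+1};W,g_1,\dots,g_t)$. The columns are independent, so $\sum_{t<d}D_t=I(G;W)\le M'$. By exchangeability,
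$$D_{t+1}-D_t=I(g_{t+1};g_{t+2}\mid W,g_1,\dots,g_t)\ge0.\tag{8}$$
With $t_0=\lfloor\sqrt d\rfloor$, monotonicity gives $D_{t_0}\le M'/(d-t_0)=O(1)$. Hence (8) is $O(d^{-1/2})$ for some $t<t_0$. Fix this $t$.

Let $\nu$ be the conditional law of $g_{t+1}$ given $(W,g_1,\dots,g_t)$, and let $\nu_1,\dots,\nu_L$ be its marginals on the $L$ blocks. The second fact gives
$$\mathbb E\,\mathrm{err}_j=\mathbb E\,\frac1L\sum_\ell\nu_\ell\{c_W\ne\ell\}.\tag{9}$$
By the first fact, $\nu$ is symmetric and the conditional law of $(g_{t+1},g_{t+2})$ is rotation invariant. By (8) and Pinsker's inequality, the expected total variation distance of that law from $\nu\otimes\nu$ is $O(d^{-1/4})$. These properties pass to each $\nu_\ell$.

The conditional density of $(g_{t+1},\dots,g_d)$ with respect to $\gamma$ is at most $1/\mathbb P[W\mid g_1,\dots,g_t]$. This quantity is at most $de^{M'}$ with probability at least $1-1/d$. Divergence from a product measure is at least the sum of the marginal divergences. On that event, therefore,
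$$\sum_\ell D(\nu_\ell)\le\frac{M'+\log d}{d-t}=R+o(1).$$

Fix $\varepsilon\in(0,1]$. With probability $1-o(1)$, Theorem 5 with $K=R+1$ applies to every $\nu_\ell$. It yields $\Sigma_\ell$ with $\mathrm{TV}(\nu_\ell,\mathcal N(0,\Sigma_\ell))\le\varepsilon$ and $\sum_\ell D(\Sigma_\ell)\le R+(L+1)\varepsilon$. By (9),
$$\mathbb E\,\mathrm{err}_j\ge\delta^*\big(R+(L+1)\varepsilon\big)-\varepsilon-o(1).$$
No estimate depends on $m$, $j$, the seed, or the algorithm. Letting $\varepsilon\to0$ and using the continuity of $\delta^*$ completes the proof. ∎

## VII. Proof of Theorem 3

Fix $\ell<L$, and consider first the run with exact scores. It has $d^{O(1)}$ rounds, so we may exclude events of probability $e^{-cd}$ in every round. Put $r_i=\|P_\ell\psi_i\|/\sqrt d$. We claim that
$$s_i\sqrt{h/2}\le r_i\le s_i.\tag{10}$$
This holds for $i=0$. By (3),
$$r_{i+1}^2=(r_i-s_ib)^2+s_i^2h\,\chi^2_{d-1}/d,\qquad b=\xi\sqrt{hT/d}.$$
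Except with probability $e^{-cd}$, we have $|b-h|\le h^2/8$ and $1/2\le\chi_{d-1}^2/d\le1+h/2$. If (10) holds for $i$, then
$$\frac{hs_i^2}2\le r_{i+1}^2\le s_i^2\Big((1-b)^2+h+\frac{h^2}2\Big)\le s_i^2(1-h+2h^2)=s_{i+1}^2.$$
This proves (10).

The selections depend only on the components of the rows in $S_\ell$. Hence $(I-P_\ell)\psi_i$ is centered Gaussian with covariance $v_i(I-P_\ell)$, where $v_i=1+h\sum_{i'<i}s_{i'}^2\in[1,9]$. For $k\ne\ell$,
$$\mathbb E\|P_k(I-P_\ell)\psi_i\|^2\ge(1-\alpha^2)d.$$
Gaussian concentration and (10) give
$$\Big(\tfrac12\sqrt{1-\alpha^2}-s_i\Big)\sqrt d\le\|P_k\psi_i\|\le C\sqrt d.$$
For $d\ge3$, one coordinate of a uniform unit vector in $\mathbb R^d$ has density at most $\sqrt d$. So, once $s_i$ is small enough,
$$\sigma_{S_k}\{|\langle\psi_i,y\rangle|\le t\}\le Ct\qquad(t>0,\ k\ne\ell).\tag{11}$$
On $S_\ell$, (10) and concentration on the sphere give $\sigma_{S_\ell}\{|\langle\psi_i,y\rangle|>t\}\le2e^{-t^2/(2s_i^2)}$. The final rule therefore has error at most
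$$2e^{-\delta^{-h}/2}+CL\delta^{1+h/2},$$
which is at most $\delta$ for large $d$.

It remains to compute the scores. By Lemma 2 and (10), it suffices to find $z^TP_\ell\psi_i/(s_id)$ within $d^{-a}$ for each candidate row $z$, where $a$ is a large constant. We may assume that $\|P_kz\|\le2\sqrt d$ for all rows and all $k$. While $s_i\ge d^{-a-2}$, Lemma 1 gives the required accuracy. For smaller $s_i$, we average the statistic
$$\frac L{s_i}\,\langle z,y\rangle\langle\psi_i,y\rangle\,\mathbf 1\big\{|\langle\psi_i,y\rangle|\le s_i\sqrt d\big\},$$
which is bounded by $2Ld$ in absolute value. By (10), the indicator equals one on $S_\ell$, so this subspace contributes exactly $z^TP_\ell\psi_i/(s_id)$ to the mean. By (11), the other subspaces contribute $O(s_id^{3/2})=o(d^{-a})$. Rounding and Hoeffding's inequality again require $d^{O(1)}$ points and $O(\log d)$ nats. Thus the actual and exact runs agree with probability tending to one.

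Each normal vector takes at most
$$1+\frac{2(1+h)\log(1/\delta)+2\log2}{h-2h^2}$$
rounds. Each round uses $TJ$ rows and stores $T\log J$ nats. The total memory is at most
$$(1+o(1))\,\frac{1+h}{1-2h}\cdot\frac{2\log J}{\mu^2}\,(L-1)\,d\log(1/\delta).$$
Choosing $h$ small and $J$ large proves the theorem. ∎

## VIII. Proofs of Theorem 4 and Corollary 1

We use the Busemann–Straus–Grinberg inequality [23], in its version for bounded Borel sets [24]. Applied to the cone over a Borel subset $A$ of the unit sphere of a $d$-dimensional space $S$, it states that
$$\mathbb E\,\sigma_V(A)^d\le\sigma_S(A)^r\tag{12}$$
for a uniform $r$-dimensional subspace $V\subset S$.

For (a), fix a rule with decision regions $A_1,\dots,A_L$. Call $S_\ell$ *good* if $\sigma_{S_\ell}(A_\ell^c)\le L\delta$, and let $g_\ell$ be the probability of this event.

For $k\ne\ell$, the intersection $V=S_k\cap S_\ell$ has dimension $r$ almost surely. Given either subspace, it is uniform in that subspace. The regions are disjoint, so $\sigma_V(A_k^c)\ge1/2$ or $\sigma_V(A_\ell^c)\ge1/2$. Markov's inequality and (12) give
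$$g_kg_\ell\le(g_k+g_\ell)\,2^d(L\delta)^r,\qquad\text{and hence}\qquad\min(g_k,g_\ell)\le\beta.\tag{13}$$
All but at most one of the $g_\ell$ are thus at most $\beta$. Error at most $\delta$ requires every subspace to be good, which has probability at most $\beta^{L-1}$. A union bound over states and permutations, for each seed, proves (a).

For (b), fix $\lfloor L/2\rfloor$ mutually orthogonal spaces of dimension $2d-r$. In each, place two subspaces that intersect in dimension $r$ and are otherwise orthogonal. Rotate each pair uniformly and independently within its space. If $L$ is odd, add a subspace orthogonal to all the others. Each member of a pair is uniform in its space. By (13), both members are good with probability at most $\beta$. Independence of the pairs and the same union bound prove (b). ∎

Corollary 1(a) is Theorem 3 with $\delta=1/(N\log N)$. For the lower bounds, fix a permutation. The indicator of no mistake so far, multiplied by the exponential of the summed conditional error probabilities, is a supermartingale. So, with $j$ ranging over the $N$ points in question,
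$$\mathbb P[\text{no mistake}]\le\frac{L!}N+\mathbb P\Big[\sum_j\mathrm{err}_j\le\log N\Big]\le\frac{L!}N+2\max_j\mathbb P\Big[\mathrm{err}_j\le\frac{2\log N}N\Big].$$
For (b), use Theorem 4(a) with $r=\lceil(1-\varepsilon/2)d\rceil$. The right side then tends to zero. The squared affinities concentrate at $d/m\to1/(1+\varepsilon/2)<1$. For (c), we may assume $\alpha<1$ and use Theorem 4(b) with $r=\lfloor\alpha^2d\rfloor$. ∎

## IX. Proof of Proposition 1

Suppose that $D(\Sigma)\le R$. Then the eigenvalues of $\Sigma$ lie in a compact subset of $(0,\infty)$ that depends only on $R$, and $\|\Sigma-I\|\le C_R$. Replace $\Sigma$ by $(1-\tau)\Sigma+\tau I$. By convexity, the new divergence is at most $(1-\tau)D(\Sigma)$. By Pinsker's inequality, the Gaussian moves by at most $C_R\tau$ in total variation. Hence
$$\delta^*(R)\le\delta^*((1-\tau)R)\le\delta^*(R)+C_R\tau,$$
with $C_R$ locally bounded. This proves continuity. Pinsker's inequality also gives the limit at $R=0$.

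Put $K=R/(L-1)$. For the upper bound, take $n=L-1$ and $\Sigma_L=I$. For $\ell<L$, obtain $\Sigma_\ell$ from $I$ by replacing its $\ell$th diagonal entry with $e^{-2K}$. Then $D(\Sigma_\ell)\le K$. Comparing the absolute values of the coordinates with $\sqrt{2K}e^{-K}$, as in NVC, gives error $O(\sqrt Ke^{-K})$.

For the lower bound, any feasible family has two members, say $\Sigma_1$ and $\Sigma_2$, with divergence at most $K$. Gaussian integration gives, for $s\in[0,1]$,
$$\chi(s):=-\log\int p_1^{1-s}p_2^s=sD(\Sigma_1)+(1-s)D(\Sigma_2)-D\big(s\Sigma_1+(1-s)\Sigma_2\big)\le K.$$
Let $K$ be large, put $\eta=K^{-1/5}$, and let $s$ maximize $\chi$ on $[\eta,1-\eta]$. Under the density $p_*=e^{\chi(s)}p_1^{1-s}p_2^s$, the means of $\log(p_*/p_1)$ and $\log(p_*/p_2)$ are
$$\chi(s)-s\chi'(s)\qquad\text{and}\qquad\chi(s)+(1-s)\chi'(s).$$
Both are nonnegative, and both are at most $K/(1-\eta)$. Indeed, $\chi'(s)=0$ at an interior maximum. If $s=\eta$, then $0\le-\chi'(s)\le\chi(s)/(1-\eta)$, and the case $s=1-\eta$ is symmetric.

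The variance of $\log(p_2/p_1)$ under $p_*$ is $v=-\chi''(s)$. If $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, then
$$-\chi''(t)=\frac12\sum_i\Big(\frac{1-\lambda_i}{t+(1-t)\lambda_i}\Big)^2\ge\eta^2v\qquad(0\le t\le1).$$
Since $\chi(0)=\chi(1)=0$, we get $K\ge\frac12s(1-s)\eta^2v\ge\eta^3v/4$. Chebyshev's inequality now gives
$$L\cdot\mathrm{Err}\ge\int\min(p_1,p_2)\ge\tfrac34\exp\Big(-\frac K{1-\eta}-2\sqrt v\Big)\ge e^{-K-O(K^{4/5})}.\qquad∎$$

## X. Numerical results

We evaluate the objective in (2) for $L=2$ and $\Sigma_{1,2}=(1\pm t)I_n$, where $-\frac n2\log(1-t^2)=R$. As $n\to\infty$, the Bayes error tends to $\mathbb P[\mathcal N(0,1)>\sqrt R]$. The entries below are rounded upper bounds on $\delta^*$, not simulation results.

| Memory in bits | $d$ | $2d$ | $4d$ | $8d$ |
|---|---|---|---|---|
| Error for $n\to\infty$ | 0.20 | 0.12 | 0.048 | 0.0093 |
| Error for $n=1$ | 0.22 | 0.12 | 0.037 | 0.0030 |

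Of these two designs, many weakly informative features are better when memory is scarce, and one accurate normal vector is better when it is plentiful. Asymptotically, $d$ bytes suffice to cluster two subspaces of vanishing affinity with an error of about $0.3\%$, whatever the ambient dimension.

## References

[1] R. Vidal, "Subspace clustering," *IEEE Signal Process. Mag.*, 2011.

[2] R. Heckel, M. Tschannen, and H. Bölcskei, "Subspace clustering of dimensionality-reduced data," *Proc. IEEE ISIT*, 2014.

[3] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," arXiv:1507.07105.

[4] Y. Wang, Y.-X. Wang, and A. Singh, "A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data," arXiv:1610.07650.

[5] G. Li, Q. Liu, and Y. Gu, "Rigorous restricted isometry property of low-dimensional subspaces," arXiv:1801.10058.

[6] P. A. Traganitis and G. B. Giannakis, "Sketched subspace clustering," arXiv:1707.07196.

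[7] M. Kerber and S. Raghvendra, "Approximation and streaming algorithms for projective clustering via random projections," arXiv:1407.2063.

[8] J. Fan, "Large-scale subspace clustering via k-factorization," arXiv:2012.04345.

[9] Y. Li, R. Wang, and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," arXiv:1904.05543.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *Proc. COLT*, 2019.

[11] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Stat.*, 2012.

[12] R. Raz, "Exponential separation of quantum and classical communication complexity," *Proc. STOC*, 1999.

[13] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *Proc. STOC*, 2011.

[14] C. Wang, "Tight bounds on the randomized communication complexity of vector-in-subspace," arXiv:2610.30052.

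[15] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[16] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.

[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[18] P. Diaconis, M. L. Eaton, and S. L. Lauritzen, "Finite de Finetti theorems in linear models and multivariate analysis," *Scand. J. Stat.*, 1992.

[19] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[20] M. M. Mahvari and G. Kramer, "Stability of Bernstein's theorem and soft doubling for vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2023.

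[21] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[22] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[23] E. L. Grinberg, "Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies," *Math. Ann.*, 1991.

[24] R. J. Gardner, "The dual Brunn–Minkowski theory for bounded Borel sets: Dual affine quermassintegrals and inequalities," *Adv. Math.*, 2007.
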